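# Sharp Bounds on Evaluations per Replication in One-Dimensional Monotone Retrospective Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrospective approximation (RA) solves, to a prescribed tolerance, an equation built from $m$ simulated sample paths. For one-dimensional problems with independent nondecreasing paths and tolerance $m^{-a}$, we determine the worst-case number of evaluations needed per path as $m\to\infty$. Except when $a$ is one of a discrete set of thresholds, the answer is an integer. When all moments are finite, it starts at one and increases by one at each of $1/2,\ 3/4,\ 9/8,\ 23/16,\ldots$, where $a_p=(1+a_{p-1}+a_{p-2})/2$. When only finite variance is assumed, it jumps from one to three at $a=1/2$. Allowing a vanishing probability of failure saves exactly one evaluation.

The lower bounds hold for all adaptive randomized black-box solvers, on a fixed problem whose mean is exactly linear. The matching algorithm allows the tolerance in both the argument and the function value, and needs it only in the argument when path slopes are bounded away from zero. For the hard problem and non-threshold $a>1/2$, we also find the least generalized mean squared error of independent RA with geometric sample sizes, and show that dependent RA cannot attain it.

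## 1 INTRODUCTION

The stochastic root-finding problem is to solve $g(x^*)=\gamma$ when $g(x)=\mathrm E\,y(x)$ can be observed only through simulation. The RA algorithms of Chen and Schmeiser (2001) fix the random numbers of $m$ replications, solve the resulting deterministic equation to within a tolerance $\epsilon$, and repeat with larger $m$ and smaller $\epsilon$. We study the cost of the inner problem. Throughout, $\gamma=0$ and the domain is $D=[-1,1]$.

**Sample-Path Problem:**

Given:

(a) independent copies $y_1,\ldots,y_m$ of a random nondecreasing function $y:D\to\Re$,

(b) a procedure that returns $y_j(x)$, for any one $j$ and $x$, at unit cost.

Find: a root of $\bar y=m^{-1}\sum_j y_j$ to within $\epsilon$, using as few evaluations as possible.

An example is quantile estimation, where $y_j(x)=I\{T_j\le x\}-\alpha$. As in that example, the paths may be discontinuous.

Constant factors matter here. Stochastic approximation (Robbins and Monro 1951) evaluates each replication once, so every further evaluation per replication adds to RA's relative cost. Chen and Schmeiser (2001, Section 5.2) report a ratio of about 2.3 on a test problem and trace it to the number of points at which $\bar y$ is computed. They suggest that evaluations after the first are wasted once $g$ is effectively linear. We ask whether any solver that meets the tolerance can avoid them.

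For $\epsilon=m^{-a}$ with $a>1/2$, none can in the worst case, even if $g(x)=x$ is known. When all moments are finite, two evaluations per replication are necessary and sufficient for $1/2<a<3/4$, three for $3/4<a<9/8$, four for $9/8<a<23/16$, and so on. In the long run, each further factor of $m$ in accuracy costs three evaluations. Sufficiency refers to the relaxed tolerance defined in Section 2.1, or to the usual tolerance when slopes are bounded below. These bounds concern sample-path equations, and do not restrict methods that estimate $x^*$ in other ways.

In Section 2 we define the solvers and thresholds and discuss earlier work. Section 3 gives the lower bound and Section 4 the matching algorithm. In Section 5 we apply the results to complete RA algorithms and give a lower bound at the threshold $a=1/2$.

## 2 SAMPLE-PATH SOLVERS

### 2.1 Tolerances and Certification

For $2\le r<\infty$, let $\mathcal P_r$ be the class of problems with nondecreasing paths, $\mathrm E|y(\pm1)|^r<\infty$, and $g(-1)<0<g(1)$. Let $\mathcal P_\infty=\bigcap_r\mathcal P_r$. No smoothness of $g$ is assumed.

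Set $\bar y=-\infty$ to the left of $D$ and $\bar y=+\infty$ to its right. A point $x\in D$ is an *$\epsilon$-root* if
$$\bar y(x-\epsilon)\le0\le\bar y(x+\epsilon).$$
Apart from strictness of the inequality in the distance, this is RA's requirement that $x$ lie within $\epsilon$ of a point where $\bar y$ crosses the target. The point $x$ is a *relaxed $\epsilon$-root* if
$$\bar y(x-\epsilon)\le\epsilon\quad\text{and}\quad\bar y(x+\epsilon)\ge-\epsilon. \tag{1}$$
Every $\epsilon$-root is a relaxed $\epsilon$-root, so lower bounds for (1) apply to both criteria.

A *solver* chooses pairs $(j,x)$ one at a time, using a random seed and all earlier answers, and then returns a point $\hat x$. Its cost $W$ is the number of evaluations. It may treat different paths differently, and in the lower bounds it may know the distribution of $y$.

A solver is *certified* if it returns a relaxed $\epsilon$-root for every seed and every $m$-tuple of nondecreasing functions. RA requires its tolerance to be met in every iteration, so a black-box numerical method for RA is a certified solver.

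### 2.2 The Thresholds

Let $\beta=1/(r-1)$, with $\beta=0$ for $r=\infty$. Define
$$a_{-1}=-\frac\beta2,\qquad a_0=\frac12,\qquad a_p=\frac{1+a_{p-1}+a_{p-2}}2\quad(p\ge1). \tag{2}$$
The solution is
$$a_p=\frac p3+\frac{8-3\beta}{18}+\frac{1+3\beta}{18}\Big(-\frac12\Big)^p.$$
Each increment $a_p-a_{p-1}$ is half of one minus the preceding increment. It therefore lies in $[0,1/4]$ for $p=1$ and in $[1/4,1/2]$ for $p\ge2$.

Table 1: The first thresholds.

| $r$ | $a_0$ | $a_1$ | $a_2$ | $a_3$ | $a_4$ |
|---|---|---|---|---|---|
| $\infty$ | 1/2 | 3/4 | 9/8 | 23/16 | 57/32 |
| 3 | 1/2 | 5/8 | 17/16 | 43/32 | 109/64 |
| 2 | 1/2 | 1/2 | 1 | 5/4 | 13/8 |

Theorems 1 and 2 show that, if $a>0$ is not a threshold, the worst-case asymptotic cost per replication of the best certified solver on $\mathcal P_r$ is
$$q(a)=1+\#\{p\ge0:a_p<a\}.$$

### 2.3 Rationale for the Recurrence

The following heuristic guides both proofs. Suppose that each path has been evaluated at the ends of a bracket of width $w$, and that the nearer end is at distance $d$ from the root.

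Jumps much larger than $w$ do little harm. Few paths have them, and those paths can be recognized from their increments. Jumps slightly smaller than $w$ can occur in every path, at locations that the bracket does not reveal. About $md/w$ of them lie between the nearer end and the root, leaving an uncertainty of
$$\frac wm\sqrt{md/w}=\sqrt{dw/m}.$$
If successive points fall on alternate sides of the root, then $d$ is the latest error and $w$ is the one before it. Taking exponents gives (2).

### 2.4 Related Approaches

Three lines of work are close to ours.

- **Efficiency of RA.** Pasupathy (2010) characterizes good sample-size and tolerance sequences. Newton et al. (2021) obtain oracle-complexity bounds for smooth optimization. These analyses take the convergence rate of the inner method as given, whereas we optimize over all inner methods.

- **Finite-sum complexity.** For smooth, well-conditioned convex sums, Hannah et al. (2018) obtain cost $O(m+m\ln(1/\epsilon)/\ln m)$ and a corresponding lower bound for oblivious linear iterative methods. Woodworth and Srebro (2016) prove lower bounds for general randomized methods in high dimension. Zhou (2026) determines the optimal order for mean-square Lipschitz monotone problems within the linear-span model. These bounds are tight at best up to constant factors, so they do not determine the number of evaluations per replication.

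- **Approximation of M-estimators.** The exponent $3/4$ is that of Bahadur's (1966) representation of quantiles. Jurečková and Sen (1987) treat discontinuous monotone scores and their one-step estimators. Under regularity conditions, Janssen et al. (1985) construct one- and two-step estimators with errors of order $m^{-1}$ and $m^{-3/2}$. These results concern particular estimators.

Our algorithm borrows the control variate of Johnson and Zhang (2013), unequal sampling probabilities as in Xiao and Zhang (2014), and Floyd and Rivest's (1975) device of aiming slightly to one side of a subsample's answer. The lower bound uses a standard concentration-function estimate, which we derive where it is needed. To our knowledge, the recurrence (2) and its optimality are new.

## 3 LOWER BOUNDS

We construct one problem for each $r$. It depends on neither $m$ nor $a$. Write $L=\ln m$ and $S=\sum_jy_j$, and take $m$ sufficiently large throughout.

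### 3.1 A Hard Problem with Linear Mean

Let $\rho(x)=1/\ln(e/|x|)$, with $\rho(0)=0$. For integers $k\le0$ let $I_k=D$. For $k>0$ let $I_k=[-2^{-k(r-1)},2^{-k(r-1)}]$, or the empty set if $r=\infty$. For every integer $k$, let $N_k^+$ and $N_k^-$ be Poisson processes on $D$ with intensity
$$\lambda_k(x)=\frac{2^{-k}\rho(x)\,I\{x\in I_k\}}{16(1+k^2)}.$$
Let $Z$ be standard normal, with all of these objects independent. *Problem $H_r$* has paths
$$y(x)=Z+x+J(x)-\mathrm EJ(x),\qquad J(x)=\sum_k2^k\big\{N_k^+([-1,x])-N_k^-((x,1])\big\}.$$
The sum supplies jumps on every scale that we need. The factor $\rho$ makes it unlikely that the sample-path root falls on a jump, where it could be easy to locate.

**Lemma 1** *Problem $H_r$ belongs to $\mathcal P_r$ and has $g(x)=x$. Each path is the sum of the nondecreasing jump process $J$ and a continuous function with slope in $[1/2,1]$. Also, $\mathrm E[y(x)-y(0)]^2\to0$ as $x\to0$.*

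Proof: Because $\sum_k(1+k^2)^{-1}<4$, the function $\mathrm EJ$ has derivative $2\sum_k2^k\lambda_k\le\rho/2\le1/2$. This proves the slope claim and shows that the total $Q$ of all jumps has finite mean.

The law of $Q$ is infinitely divisible. For finite $r$ and $k>0$, its Lévy measure puts mass at most $2^{-kr}/(1+k^2)$ at $2^k$. For $r=\infty$ it puts no mass there. An infinitely divisible law has a finite absolute moment of a given order exactly when its Lévy measure outside $[-1,1]$ does (Sato 1999, Theorem 25.3). Since $|J|\le Q$, the moment conditions hold. Finally, $y$ is almost surely continuous at $0$, and dominated convergence gives the last claim. ∎

Thus $H_r$ meets the conditions for asymptotic normality in Chen and Schmeiser (2001, Lemma 2).

Define the retrospective root $R=\inf\{x\in D:S(x)\ge0\}$, with $\inf\emptyset=1$. Because $S$ has slope at least $m/2$,
$$|R|\le2|S(0)|/m,\qquad |\hat x-R|\le3\epsilon\ \text{ for every relaxed $\epsilon$-root }\hat x. \tag{3}$$

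Lemma 2 bounds the growth of $S$ near $R$. Its proof is in the Appendix.

**Lemma 2** *In Problem $H_r$, let $0<h=h(m)\le m^{-1/2}$. With probability tending to one,*
$$|R|\le\sqrt{L/m}\quad\text{and}\quad S(R+h)-S(R-h)\le3mh.$$
*On this event, $|x-R|\le h$ implies $|S(x)|\le3mh$.*

### 3.2 Counting Evaluations

Define the scales
$$h_{-1}=4m^{\beta/2},\qquad h_0=m^{-1/2}L^{-1},\qquad h_p=L^{-5}\sqrt{h_{p-1}h_{p-2}/m}\quad(p\ge1). \tag{4}$$
Each $h_p$ is $m^{-a_p}$ times a constant and a power of $L$. For fixed $p\ge1$,
$$mh_{p-1}\ge h_{p-2}/(4L),\qquad h_p/h_{p-1}\to0. \tag{5}$$
The first relation follows from $\beta\le1$ when $p=1$ and from $a_{p-1}-a_{p-2}\le1/2$ otherwise. The second follows from the first and (4).

A path is *$0$-settled* once it has been evaluated. For $p\ge1$, it is *$p$-settled* once it has either one evaluation within $h_{p-1}$ of $R$ or two evaluations within $h_{p-2}$ of $R$.

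Lemma 3 says that a solver is unlikely to come within $h_p$ of the root until almost all paths are $p$-settled. Its proof is also in the Appendix.

**Lemma 3** *In Problem $H_r$, fix $p\ge0$ and $\delta>0$. Let $X\in D$ be a function of a solver's seed and its first $t$ evaluations, or all its evaluations if it stops sooner. Then*
$$\Pr\{|X-R|\le h_p\text{ and these evaluations leave more than $\delta m$ paths not $p$-settled}\}\to0,$$
*uniformly over solvers, $t$, and $X$.*

Lemma 4 describes what a certified solver must have seen before it stops.

**Lemma 4** *Suppose that a certified solver returns $\hat x$ with $[\hat x-\epsilon,\hat x+\epsilon]\subset D$. Then each path $j$ has a least evaluation point $u_j\ge\hat x-\epsilon$ and a greatest evaluation point $l_j\le\hat x+\epsilon$, and*
$$\sum_j[y_j(u_j)-y_j(l_j)]\le2m\epsilon. \tag{6}$$

Proof: If $u_j$ does not exist, add a large constant to $y_j$ on $[\hat x-\epsilon,1]$. The run is unchanged but its output violates (1), a contradiction.

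Now raise every $y_j$ to the value $y_j(u_j)$ on $[\hat x-\epsilon,u_j]$. The paths remain nondecreasing and the run is again unchanged, so (1) gives $\sum_jy_j(u_j)\le m\epsilon$. By symmetry, every $l_j$ exists and $\sum_jy_j(l_j)\ge-m\epsilon$. ∎

**Theorem 1** *Let $2\le r\le\infty$, $a>0$, $\epsilon=m^{-a}$, and $\eta>0$. In Problem $H_r$, as $m\to\infty$:*

*(i) for every solver, $\Pr\{W\le(q(a)-1-\eta)m\text{ and $\hat x$ is a relaxed $\epsilon$-root}\}\to0$;*

*(ii) for every certified solver, $\Pr\{W\le(q(a)-\eta)m\}\to0$.*

Proof: Write $q=q(a)$. If $q=1$, then (i) is vacuous and (ii) follows from (3) and Lemma 4, because every path must be evaluated.

Otherwise let $n=q-2$. Then $a>a_n$, so $\epsilon/h_n\to0$. Fix $\delta\in(0,1)$ and any constant $C\ge q$. It suffices to consider runs with $W\le Cm$. We show in turn that (1) few evaluations are close to $R$ prematurely, (2) each level of settling costs another evaluation, and (3) certification costs one more.

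*Part 1.* For $0\le p\le n$, let $\tau_p$ be the least $t$ such that at most $\delta m$ paths are not $p$-settled after $t$ evaluations. Set $\tau_p=\infty$ if there is no such $t$, and set $\tau_{-1}=0$. These times depend on $R$, and we do not use them as stopping times.

Call evaluation number $t$ *premature* if, for some $0\le p\le n$, its point is within $h_p$ of $R$ and $t\le\tau_p$. That point is chosen from the first $t-1$ evaluations. By Lemma 3, each evaluation is therefore premature with probability $o(1)$, uniformly in $t$. By Markov's inequality, with probability tending to one at most $\delta m$ of the first $Cm$ evaluations are premature.

Call a path *ordinary* if none of its evaluations is premature and it is $p$-settled at time $\tau_p$ for every $0\le p\le n$ with $\tau_p<\infty$. Outside an event of vanishing probability, at most $\delta m+(n+1)\delta m=q\delta m$ paths are not ordinary.

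*Part 2.* We claim that, for $-1\le p\le n$,
$$\tau_p<\infty\ \Longrightarrow\ \text{every ordinary path has at least $p+1$ evaluations by time }\tau_p. \tag{7}$$
The cases $p=-1$ and $p=0$ hold by definition. For $p\ge1$, an ordinary path is $p$-settled at time $\tau_p$, and there are two cases.

(a) It has an evaluation within $h_{p-1}$ of $R$. This evaluation is not premature, so it comes after $\tau_{p-1}$, which is therefore finite. By induction the path had $p$ evaluations by time $\tau_{p-1}$.

(b) It has two evaluations within $h_{p-2}$ of $R$. Both come after $\tau_{p-2}$, and by induction the path had $p-1$ evaluations by that time.

Either case gives $p+1$ evaluations, proving (7).

By (3), a relaxed $\epsilon$-root is within $h_n$ of $R$. Apply Lemma 3 with $t=\lfloor Cm\rfloor$, taking $X=\hat x$ if the solver has stopped by then and $X=0$ otherwise. It shows that a successful run with $W\le Cm$ and $\tau_n=\infty$ has vanishing probability. When $\tau_n<\infty$, (7) gives $W\ge(q-1)(1-q\delta)m$. Since $\delta$ is arbitrary, (i) follows.

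*Part 3.* Let the solver be certified, and let $M$ be the number of paths with no evaluation within $h_n$ of $R$. By (3),
$$[\hat x-\epsilon,\hat x+\epsilon]\subset[R-4\epsilon,R+4\epsilon]\subset[R-h_n,R+h_n],$$
and these intervals lie in $D$ with probability tending to one. Each of the $M$ paths has $u_j>R+h_n$ and $l_j<R-h_n$, so it contributes at least $h_n$ to the sum in (6). Every other path contributes at least $y_j(R-4\epsilon)-y_j(R+4\epsilon)$. By Lemma 2 with $h=4\epsilon$, with probability tending to one
$$Mh_n\le2m\epsilon+12m\epsilon,$$
and hence $M\le\delta m$.

Thus all but $(q+1)\delta m$ paths are ordinary and have an evaluation within $h_n$ of $R$. That evaluation is not premature, so it comes after both $\tau_0$ and $\tau_n$. Together with (7), this shows that with probability tending to one, either $W>Cm$ or
$$\text{all but }(q+1)\delta m\text{ paths are evaluated at least $q$ times, and at least once after }\tau_0. \tag{8}$$
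Since $\delta$ is arbitrary, (ii) follows. ∎

## 4 A MATCHING ALGORITHM

Suppose that $a>0$ is not a threshold, and let $p=q(a)-1$, so that $a<a_p$. This inequality is all that we use. If $r=\infty$, we replace $r$ by a finite value large enough that $a<a_p$ still holds for the same $p$.

### 4.1 Alternating Brackets

We first remove the discontinuities by advancing the paths one at a time. Take an equally spaced grid $-1=z_0<\cdots<z_K=1$ with $K=\lceil4/\epsilon\rceil$. Define a continuous function $f_j$ on $[0,Km]$ as follows. For $l=0,\ldots,K-1$, it moves linearly from $y_j(z_l)$ to $y_j(z_{l+1})$ on $[lm+j-1,\,lm+j]$. Elsewhere it is constant.

At any $t$, at most one $f_j$ is in transit. Computing $f_j(t)$ for a set of $n$ paths therefore costs at most $n+1$ evaluations.

Let $F=m^{-1}\sum_jf_j$. For each $t$, choose $l$ with $t\in[lm,(l+1)m]$ and set $x(t)=z_l$. Then
$$y_j(z_l)\le f_j(t)\le y_j(z_{l+1}),\qquad z_{l+1}-z_l\le\epsilon/2. \tag{9}$$
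In particular, $|F(t)|\le\epsilon$ implies that $x(t)$ is a relaxed $\epsilon$-root.

**Alternating-Bracket Algorithm:**

Parameters: $B=L^2$, and $d_i=B^{i+2}m^{-a_i}$ for $i=0,\ldots,p$.

Step 0. Set $i=0$.

Step 1. If $i\le1$, take the search interval to be $[0,Km]$ and set $\pi_j=1/B$. If $i\ge2$, take it to have endpoints $t_{i-1}$ and $t_{i-2}$, and set
$$\Delta_j=|f_j(t_{i-1})-f_j(t_{i-2})|,\qquad\pi_j=\min\{1,(1+\Delta_j/\bar\Delta)/B\}.$$
Here $\bar\Delta$ is the average of the $\Delta_j$, and $0/0=0$.

Step 2. Draw independent Bernoulli variables $\xi_j$ with means $\pi_j$. Define
$$F_i(t)=F(t_{i-1})+\frac1m\sum_j\frac{\xi_j}{\pi_j}\,[f_j(t)-f_j(t_{i-1})],$$
where terms involving $t_{-1}$ are zero.

Step 3. Use at most $\lceil L^{3/2}\rceil$ bisection steps on the search interval to find $t_i$ with $(-1)^iF_i(t_i)\in[2d_i,4d_i]$. If none is found, let $t_i$ be an endpoint.

Step 4. If $i=p$, return $x(t_p)$. Otherwise compute $f_j(t_i)$ for all $j$, increase $i$ by one, and go to Step 1.

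Because $\sum_j\pi_j\le2m/B$, the expected cost on any input is at most
$$p(m+1)+(p+1)\lceil L^{3/2}\rceil(2m/B+1)=(p+o(1))m. \tag{10}$$

### 4.2 Accuracy and Certification

**Lemma 5** *For every problem in $\mathcal P_r$, with probability $1-O(1/B)$,*
$$(-1)^iF(t_i)\in[d_i,5d_i]\qquad\text{for }i=0,\ldots,p. \tag{11}$$

Proof: Let $Y_j=\max\{|y_j(-1)|,|y_j(1)|\}$. By the Chebyshev and Markov inequalities, with probability $1-O(1/B)$,
$$F(0)\le g(-1)/2,\qquad F(Km)\ge g(1)/2,\qquad m^{-1}\sum_jY_j^r\le B.$$
Condition on such paths and on stages $0,\ldots,i-1$, assuming that (11) holds for those stages.

The search interval contains points $u$ and $v$ with $(-1)^iF(u)=d_i$ and $(-1)^iF(v)=5d_i$. For $i\le1$ this follows from continuity and $d_i\to0$. For $i\ge2$ it follows because $F(t_{i-1})$ and $F(t_{i-2})$ have opposite signs and $d_i=o(\min\{d_{i-1},d_{i-2}\})$. These points do not depend on the new $\xi_j$.

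Fix $t\in\{u,v\}$ and let $e_j=|f_j(t)-f_j(t_{i-1})|$. Then $F_i(t)$ has mean $F(t)$ and variance at most
$$V_i=m^{-2}\sum_{j:\pi_j<1}e_j^2/\pi_j.$$
For $i\ge1$, monotonicity shows that the average of the $e_j$ is $\bar e=|F(t)-F(t_{i-1})|\le5(d_i+d_{i-1})$. There are three cases.

(a) For $i=0$, we have $e_j\le Y_j$, so $V_0\le B^2/m=d_0^2/B^2$.

(b) For $i=1$, we have $\bar e\le10B^3m^{-1/2}$. Since $2=(1-\beta)+r\beta$, Hölder's inequality gives
$$m^{-1}\sum_je_j^2\le\bar e^{\,1-\beta}(2^rB)^\beta=O(B^3m^{-(1-\beta)/2}).$$
Because $2a_1=(3-\beta)/2$, it follows that $V_1=O(B^4m^{-2a_1})=O(d_1^2/B^2)$.

(c) For $i\ge2$, we have $e_j\le\Delta_j$, so $e_j/\pi_j\le B\bar\Delta$ whenever $\pi_j<1$. Also $\bar e\le10d_{i-1}$ and $\bar\Delta\le5(d_{i-1}+d_{i-2})\le10Bd_{i-2}$. By (2),
$$V_i\le B\,\bar e\,\bar\Delta/m\le100B^2d_{i-1}d_{i-2}/m=100\,d_i^2/B.$$

By Chebyshev's inequality, with probability $1-O(1/B)$ we have $|F_i-F|<d_i$ at both $u$ and $v$. The function $F_i$ is continuous and nondecreasing. The points sought in Step 3 then form an interval between $u$ and $v$, and each satisfies (11).

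Since $Y_j\le(mB)^{1/2}\le m$ and only one $f_j$ moves at a time, $F_i$ has slope at most $2B$. The sought interval therefore has length at least $d_i/B$, and bisection reaches it in $O(L)$ steps. A union bound over the $p+1$ stages completes the proof. ∎

**Theorem 2** *Let $2\le r\le\infty$, let $a>0$ differ from every $a_p$, and let $\epsilon=m^{-a}$. There are solvers, depending only on $m$, $a$, and $r$, with the following properties for every fixed problem in $\mathcal P_r$.*

*(i) The first returns a relaxed $\epsilon$-root with probability tending to one and has $\mathrm EW\le(q(a)-1+o(1))m$.*

*(ii) The second is certified and has $\mathrm EW\le(q(a)+o(1))m$.*

*(iii) The third returns an $\epsilon$-root for every input and seed. It has $\mathrm EW\le(q(a)+o(1))m$ if, for some constant $\mu>0$, the paths satisfy $y(x')-y(x)\ge\mu(x'-x)$ whenever $x<x'$.*

Proof: Because $a<a_p$, we have $Bd_p/\epsilon\to0$. Part (i) follows from (9), (10), and Lemma 5.

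For (ii), spend at most $m+1$ more evaluations to compute $F(t_p)$. Return $x(t_p)$ if $|F(t_p)|\le\epsilon$. Otherwise find an $\epsilon$-root by ordinary bisection on $\bar y$, at cost $O(mL)$. By Lemma 5, this fallback adds $O(mL/B)=o(m)$ to the expected cost.

For (iii), again compute every $f_j(t_p)$. Let $x=x(t_p)$, and evaluate the first $n=\lceil m/B\rceil$ paths at $x\pm\epsilon$. A side that lies outside $D$ needs no check. By (9), the computed quantity
$$\sum_{j\le n}y_j(x+\epsilon)+\sum_{j>n}f_j(t_p)$$
is a lower bound for $S(x+\epsilon)$. The analogous quantity at $x-\epsilon$ is an upper bound for $S(x-\epsilon)$. Return $x$ if the former is nonnegative and the latter nonpositive. Otherwise use ordinary bisection.

Under the slope condition and (11), the former is at least $-5md_p+n\mu\epsilon/2>0$, and the latter is at most $5md_p-n\mu\epsilon<0$. The fallback thus has probability $O(1/B)$, as before. ∎

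Problem $H_r$ satisfies the slope condition with $\mu=1/2$. Hence $q(a)$ is also the exact constant for RA's original tolerance criterion on problems with slopes bounded below.

## 5 APPLICATION TO RA ALGORITHMS

### 5.1 Comparing IRA, DRA, and Stochastic Approximation

In independent RA (IRA), iteration $i$ uses $m_i$ new paths. The root estimator $\bar x_i$ averages the first $i$ solutions with weights proportional to their sample sizes. In dependent RA (DRA), iteration $i$ appends $m_i-m_{i-1}$ paths to the existing sample, and $\bar x_i$ is the latest solution. We allow both to store all earlier evaluations at no cost.

Let $W_i$ be the total cost through iteration $i$. In Problem $H_r$, where $x^*=0$, let $\sigma^2=\mathrm{Var}\,y(0)$ and define the normalized generalized mean squared error
$$G_i=\mathrm E[W_i]\;\mathrm E[\bar x_i^2]/\sigma^2.$$
The normalization is the classical asymptotic variance of optimally tuned stochastic approximation (Sacks 1958).

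**Theorem 3** *In Problem $H_r$, use deterministic sample sizes with $m_i/m_{i-1}\to c_1\in(1,\infty)$, tolerances $\epsilon_i=m_i^{-a}$ with $a>1/2$, and any certified solvers. Then*
$$\liminf_iG_i\ge q(a)\ \text{ for IRA},\qquad\liminf_iG_i\ge q(a)+\frac1{c_1-1}\ \text{ for DRA}.$$
*If $a$ is not a threshold, IRA with the solver of Theorem 2(iii) has $G_i\to q(a)$.*

Proof: We first find the mean squared errors. For fixed $u$,
$$\Pr\{\sqrt mR\le u\}=\Pr\{S(u/\sqrt m)\ge0\}.$$
By Lemma 1, $S(u/\sqrt m)=S(0)+u\sqrt m+o_P(\sqrt m)$. Hence $\sqrt mR$ is asymptotically normal with mean zero and variance $\sigma^2$. By (3), $mR^2\le4S(0)^2/m$. The right side is uniformly integrable, because it converges in distribution and has the same mean as its limit. Therefore
$$m\,\mathrm ER^2\to\sigma^2,\qquad\sqrt m\,\mathrm ER\to0.$$

Each solution is within $3\epsilon_i=o(m_i^{-1/2})$ of its retrospective root. For DRA this gives $m_i\mathrm E\bar x_i^2\to\sigma^2$.

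For IRA, let $M_i=\sum_{l\le i}m_l$. The retrospective roots are independent. Their biases and the numerical errors contribute at most $\sum_{l\le i}o(\sqrt{m_l})=o(\sqrt{M_i})$ to $M_i\bar x_i$. Thus $M_i\mathrm E\bar x_i^2\to\sigma^2$. Earlier IRA iterations are independent of the current paths and can be regarded as part of the seed. Theorems 1 and 2 now give both IRA claims.

For DRA, iterations $1,\ldots,i$ together form a certified solver for $m_i$ paths. If $\delta<1-1/c_1$, its time $\tau_0$ falls in iteration $i$ for large $i$. By (8), with probability tending to one, either $W_i>Cm_i$ or iteration $i$ alone costs at least
$$q(m_i-m_{i-1})+m_{i-1}-q(q+1)\delta m_i.$$
Apply this to each of the last $\ell$ iterations, with $\ell$ fixed and $C=(q+1+1/(c_1-1))c_1^\ell$. If the first alternative occurs for any of them, then $W_i\ge(q+1/(c_1-1))m_i$. Otherwise, summing gives
$$W_i/m_i\ge q(1-c_1^{-\ell})+\sum_{l=1}^\ell c_1^{-l}-q(q+1)\ell\delta-o(1).$$
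Let $i\to\infty$, then $\delta\to0$, and then $\ell\to\infty$. ∎

Chen and Schmeiser argued that IRA is more efficient than DRA. For this problem and these tolerances, their conclusion survives optimization over all solvers. Even the best IRA, however, loses a factor of at least two to stochastic approximation on $H_\infty$, and at least three on $H_2$.

### 5.2 Tolerances Proportional to the Standard Error

Chen and Schmeiser (2001, Section 4.1) suggest a tolerance of $\vartheta$ standard errors, with $\vartheta$ between $0.1$ and $1$. This choice lies on the threshold $a_0$. We do not determine the exact constant there, but the next result shows that it exceeds one even for additive normal noise.

**Theorem 4** *Let $y(x)=Z+x$ with $Z$ standard normal, and let $\epsilon=\vartheta/\sqrt m$ with $\vartheta>0$ fixed. Every solver that returns an $\epsilon$-root for all nondecreasing inputs and all seeds satisfies*
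$$\liminf_{m\to\infty}\mathrm EW/m\ \ge\ 2-\mathrm E\min\{1,4\vartheta^2/Z^2\}.$$

Proof: Let $\bar Z=m^{-1}\sum_jZ_j$. With probability tending to one, $|\bar Z|\le1/2$, and then $|\hat x+\bar Z|\le\epsilon$. By Lemma 4 every path is evaluated. A path evaluated only once must be evaluated in $[\hat x-\epsilon,\hat x+\epsilon]$, and hence within $2\epsilon$ of $-\bar Z$.

When exactly $l$ paths have been seen, $\bar Z$ is conditionally normal with variance $(m-l)/m^2$. The first evaluation of the next path is therefore within $2\epsilon$ of $-\bar Z$ with probability at most $\Pr\{(1-l/m)Z^2\le4\vartheta^2\}$. The average of these bounds over $l$ tends to
$$\int_0^1\Pr\{uZ^2\le4\vartheta^2\}\,du=\mathrm E\min\{1,4\vartheta^2/Z^2\}.$$
All remaining paths need at least two evaluations. ∎

The bound exceeds $1.71$ at $\vartheta=0.1$ and tends to $2$ as $\vartheta\to0$.

## 6 CONCLUSIONS

For one-dimensional monotone sample paths and tolerance $m^{-a}$, with $a$ not a threshold, the worst-case asymptotic cost of a certified relaxed solution is exactly $q(a)$ evaluations per replication. The same holds for RA's original criterion when slopes are bounded below. One of these evaluations pays for certification. The rest pay for locating the root, at a pace set by a two-term recurrence that no adaptive or randomized solver can improve.

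The algorithm is meant to establish sharpness. Its logarithmic factors are generous, and we make no claim about its performance at practical sample sizes.

Questions left open include: (1) the exact cost at the thresholds, especially as a function of $\vartheta$ at $a=1/2$; (2) the exact constant for DRA; and (3) the corresponding thresholds in more than one dimension.

## Appendix: Proofs of Lemmas 2 and 3

**Proof of Lemma 2:** Let $A=[-\sqrt{L/m},\sqrt{L/m}]$, and let $2A$ be the concentric interval of twice the length. By (3) and Chebyshev's inequality, $\Pr\{R\notin A\}=O(1/L)$.

Write $S=Z_\Sigma+H$, where $Z_\Sigma=\sum_jZ_j$. This variable is independent of the function $H$ and has density at most $m^{-1/2}$. Let $\nu$ be the measure that assigns to a set the total size of the jumps of $H$ in it. By Lemma 1, $dH\le m\,dx+\nu$. Since $\rho=O(1/L)$ on $2A$,
$$\mathrm E\,\nu(2A)\le\frac m2\int_{2A}\rho(x)\,dx=O(\sqrt{m/L}).$$

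Consider the set $A'=\{x\in A:\nu([x-h,x+h])>mh\}$, which is determined by $H$. By Fubini's theorem,
$$\int_A\nu([x-h,x+h])\,dx\le2h\,\nu(2A),$$
so $A'$ has Lebesgue measure at most $2\nu(2A)/m$. It follows that $dH(A')\le3\nu(2A)$.

The root $R$ is the generalized inverse of $H$ at $-Z_\Sigma$. Given $H$, the values of $Z_\Sigma$ for which $R\in A'$ therefore have Lebesgue measure $dH(A')$. Hence
$$\Pr\{R\in A'\}\le3m^{-1/2}\,\mathrm E\,\nu(2A)=O(L^{-1/2}).$$
For $R\in A\setminus A'$, we have $S(R+h)-S(R-h)\le2mh+mh$. The last claim of the lemma follows from monotonicity and $S(R-h)\le0\le S(R+h)$. ∎

**Proof of Lemma 3:** Let $\mathcal E$ be the event in the lemma. By Lemma 2, outside an event whose probability vanishes and does not depend on the solver, $\mathcal E$ implies
$$|X|\le2\sqrt{L/m}\quad\text{and}\quad|S(X)|\le3mh_p. \tag{12}$$
We show that $S(X)$ is too uncertain for (12) to be likely.

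*Conditioning.* For the analysis, let an evaluation of path $j$ at $x$ reveal $Z_j$ and all of the counts $N_{j,k}^+([-1,x])$ and $N_{j,k}^-((x,1])$. Let $\mathcal F$ be generated by the seed and this information from the first $t$ evaluations. Then $X$ is $\mathcal F$-measurable.

Each query is a function of the seed and earlier answers. By induction on the number of queries, the conditional law given $\mathcal F$ is thus the same as if the query points had been fixed in advance. In particular, the normal variables and Poisson processes remain mutually independent. A Poisson process retains its original law on any interval disjoint from those whose counts were revealed.

*The case $p=0$.* If more than $\delta m$ paths are unevaluated, then $S(X)$ conditionally contains an independent normal summand of variance at least $\delta m$. The conditional probability of (12) is at most $6mh_0/\sqrt{\delta m}\to0$.

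*Preliminaries for $p\ge1$.* Below, $c$ and $c'$ are positive constants depending only on $p$ and $r$. Call a path *open* if it has no evaluation within $h_{p-1}/2$ of $X$ and at most one within $h_{p-2}/2$ of $X$. Openness is $\mathcal F$-measurable. By (5), on $\mathcal E$ every path that is not $p$-settled is open, so more than $\delta m$ paths are open.

Choose the jump size $s=2^k$ with
$$\tfrac12h_{p-2}L^{-5}<s\le h_{p-2}L^{-5},$$
and write $\Lambda(\Gamma)=\int_\Gamma\lambda_k(x)\,dx$. For every interval $\Gamma\subset I_k$ of length $|\Gamma|\ge h_{p-1}/2$,
$$\Lambda(\Gamma)\ge\frac{c\,|\Gamma|}{sL^3}. \tag{13}$$
Indeed, $|k|=O(L)$, and at least half of $\Gamma$ lies at distance $|\Gamma|/4$ or more from zero, where $1/\rho=O(L)$.

On the event $|X|\le2\sqrt{L/m}$, we will write
$$S(X)=s\sum_{j\text{ open}}U_j+S',$$
where $S'$ and the $U_j$ are conditionally independent and each $U_j$ is binomial, Poisson, or the negative of a Poisson variable. We will also show that, outside an event of uniformly vanishing probability,
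$$\mathrm{Var}(U_j\mid\mathcal F)\ge\frac{c'h_{p-1}}{sL^3}\qquad\text{for every open }j. \tag{14}$$

*The case $p=1$.* Since $h_{-1}/2\ge2$, an open path has been evaluated at most once. The interval $[X-h_0/2,X+h_0/2]$ lies in $I_k$. This is immediate for $k\le0$. For $k>0$, which occurs only when $r<\infty$, the half-width of $I_k$ is
$$s^{-(r-1)}\ge m^{-1/2}(L^5/4)^{r-1}\ge3\sqrt{L/m}.$$

If path $j$ is unevaluated or was evaluated to the left of $X$, take $U_j=N_{j,k}^+((X-h_0/2,X])$. If it was evaluated to the right, take $U_j=-N_{j,k}^-((X,X+h_0/2])$. In each case the interval is disjoint from the one whose count was revealed for that process. The count is therefore conditionally Poisson and independent of the rest of $S(X)$, and (13) gives (14).

*The case $p\ge2$.* Now $k<0$ and $I_k=D$. Add the totals $N_{j,k}^+(D)$ to $\mathcal F$, as though they had been revealed at the start. The evaluation points of path $j$ cut $D$ into gaps. The count of $N_{j,k}^+$ in each gap is known, and the points within the gaps are conditionally independent with density proportional to $\lambda_k$.

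For open $j$, let $\Gamma_j$ be the gap containing $X$. It extends at least $h_{p-1}/2$ on both sides of $X$ and at least $h_{p-2}/2$ on one side. Let $\Lambda_1$ and $\Lambda_2$ be the $\Lambda$-measures of its parts to the left and right of $X$. Take $U_j=N_{j,k}^+(\Gamma_j\cap[-1,X])$. This is conditionally binomial, with variance
$$N_{j,k}^+(\Gamma_j)\,\frac{\Lambda_1\Lambda_2}{(\Lambda_1+\Lambda_2)^2}. \tag{15}$$

Because the gaps are chosen adaptively, we bound their counts uniformly. Let $b=cL^2/16$. By (13), every interval $\Gamma\subset D$ of length at least $h_{p-2}/2$ has $\Lambda(\Gamma)\ge8b$. Partition $D$ into intervals, called cells, with $\Lambda$-measures between $b$ and $2b$. The number of cells is polynomial in $m$. By the Poisson lower-tail bound, a cell's count is below half its mean with probability at most $e^{-b/8}$. With probability tending to one, this happens for no cell and no path.

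Every such $\Gamma$ contains whole cells of total measure at least $\Lambda(\Gamma)-4b\ge\Lambda(\Gamma)/2$. On the preceding event, therefore, $N_{j,k}^+(\Gamma_j)\ge(\Lambda_1+\Lambda_2)/4$ for every open $j$. The variance (15) is then at least $\min\{\Lambda_1,\Lambda_2\}/8$, and (13) gives (14).

*Conclusion for $p\ge1$.* Let $U=\sum_{j\text{ open}}U_j$, and let $V$ be its conditional variance. A Bernoulli or Poisson variable of variance $w$ has characteristic function of modulus at most $e^{-w(1-\cos\theta)}$. Fourier inversion gives
$$\max_l\Pr\{U=l\mid\mathcal F\}\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2V\theta^2/\pi^2}\,d\theta\le V^{-1/2}.$$

On $\mathcal E$, outside the exceptional events, (14) gives
$$V\ge v:=\frac{c'\delta mh_{p-1}}{sL^3}.$$
The event $\{V\ge v\}$ is $\mathcal F$-measurable. Given $S'$, at most $6mh_p/s+1$ values of $U$ are consistent with (12). Hence
$$\Pr(\mathcal E)\le\frac{6mh_p/s+1}{\sqrt v}+o(1).$$
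By (5), $v\ge c'\delta L/4\to\infty$. By (4) and the choice of $s$,
$$\frac{(mh_p/s)^2}{v}=\frac{h_{p-2}}{c'\delta sL^7}\le\frac2{c'\delta L^2}\to0.$$
None of these bounds depends on the solver, $t$, or $X$. ∎
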